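\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf Rare link outages can delay circular formations of fixed-wing UAVs for exponentially long}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study how far the circular formation algorithm of Garcia de Marina, Sun, Bronz and Hattenberger survives link outages. We use their phase model, in which the commanded circles are tracked perfectly, and we let both ends ignore a link while it is down. We prove that paths are the only connected graphs on which the formation is always reached when every link is up for an infinite total time. Our main result concerns random outages. Let links fail independently in time slots, with any slot length outside a countable set and any sufficiently small positive probability. We construct trees of $n$ aircraft on which the algorithm converges in time $O(n\log n)$ without outages. With outages it keeps an error of at least two radians for a time $e^{\Omega(n)}$, with high probability and from an open set of initial states. This happens on trees of bounded degree with only three unreliable links, and on trees of depth two whose links are all equally unreliable.
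\end{abstract}

\section{INTRODUCTION}
An aircraft flying at constant speed can still adjust its phase around a circle, by flying a wider or a narrower one. Garcia de Marina, Sun, Bronz and Hattenberger \cite{source} turned this idea into a distributed algorithm. Each aircraft changes its radius in proportion to the sum of its angular errors, each taken between $-\pi$ and $\pi$. Assuming perfect tracking of the radii, they proved local exponential stability on every tree. Vela Calcerrada \emph{et al.} \cite{elliptic} recently extended the approach to ellipses and unequal speeds, with Lyapunov estimates of the region of attraction, again on a fixed tree.

Unreliable communication is a central motivation of \cite{source}. The commanded radii stay bounded whatever happens to the links. Moreover, a flight test with three aircraft on a path graph converged despite lost messages, which suggested to its authors that convergence is robust as well. We ask how far this holds.

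There are good reasons to expect it on every tree. On the real line, bidirectional consensus converges whenever each link of a connected graph is up for an infinite total time \cite{HT}, and it converges under independent random failures \cite{HM}. On the circle, such results persist while all phases lie in a half circle, and on a fixed tree convergence is almost global \cite{SS}. The known obstructions, such as twisted states and cyclic pursuit, use cycles in the graph \cite{SS,markdahl}. Random links have in fact been studied as a way to \emph{remove} these obstructions \cite{SS,GHV}. The work closest to ours is by Gantert, Heydenreich and Hirscher \cite{compass}, who analyze random pairwise averaging of angles on paths and rings. They observe that the sum of the absolute errors cannot increase when all degrees are at most two. Our positive result for paths builds on that observation.

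We prove that the expectation fails. First, paths are the only graphs on which the algorithm tolerates arbitrary outages that leave each link up for an infinite total time. On every other connected graph, a periodic outage pattern blocks an open set of initial states. If some degree is at least four, this remains true for any smooth attractive coupling shared by all the aircraft.

Second, rare independent outages can create an exponentially long-lived false formation on a tree. For every slot length outside a countable set there are constants $K$ and $c>0$ such that, for all small loss probabilities $q$, some trees keep a large error until time $\exp(cq^Kn)$, with high probability and from an open set of initial states. The trees have either bounded degree and three unreliable links, or depth two and all links unreliable. We know of no earlier superpolynomial lower bound for circular consensus on a tree under independent link failures.

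Randomly switched systems can linger near an attractor of their mean vector field \cite{blinking}. That is not the mechanism here, since the mean graph is a tree. Instead, outages let one aircraft wander among three large groups, which then interact as if they were joined in a triangle.

Section \ref{sec:pre} introduces the model. Section \ref{sec:arb} treats arbitrary outages, and Section \ref{sec:rand} proves the exponential lower bound.

\section{Preliminaries}
\label{sec:pre}
\subsection{Notation}
The $n\ge2$ aircraft are the vertices of a connected simple graph $\mathbb G$ with maximum degree $\Delta$ and incidence matrix $B$. The smallest positive eigenvalue of $BB^T$ is $\lambda_2$. We write $[y]$ for a representative of $y$ modulo $2\pi$ in $[-\pi,\pi]$, and $y_+=\max(y,0)$. A \emph{schedule} assigns to each edge a piecewise constant function $a_{ij}(t)=a_{ji}(t)$, equal to $1$ when the link is \emph{up} and to $0$ when it is \emph{down}.

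\subsection{Phase model with outages}
Let $r$ be the target radius and $k_r>0$ the gain. Let $\vartheta_i$ be the polar angle of the unit speed aircraft $i$, minus its angle in a copy of the desired formation that rotates at rate $1/r$. Define
\begin{equation*}
x_{ij}=-x_{ji}=[\vartheta_j-\vartheta_i],\qquad F_i=\sum_{j}a_{ij}x_{ij},
\end{equation*}
where $j$ runs over the neighbors of $i$. Thus a link that is down is left out of the sum. The vector $x$ stacks the errors of all the edges, up or down.

The algorithm of \cite{source} commands the radius $r-k_rF_i$. As in \cite{source}, we assume that the angular velocity is the reciprocal of this radius. Measuring time in units of $r^2/k_r$, we obtain
\begin{equation}
\dot\vartheta_i=g(F_i),\qquad g(F)=\frac{F}{1-\kappa F},\qquad \kappa=\frac{k_r}{r}.
\label{eq:model}
\end{equation}
Throughout, we impose only the gain condition of \cite{source}, namely $\kappa\pi\Delta<1$. Then $g$ is increasing and $g(F)/F\ge1/2$ for $|F|\le\pi\Delta$. When $\kappa|F|\le1/2$ we also have
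\begin{equation}
\tfrac23\le g(F)/F\le2,\qquad 0\le g(F)-F\le2\kappa F^2.
\label{eq:g}
\end{equation}

A \emph{solution} is a Lipschitz function satisfying (\ref{eq:model}) almost everywhere. At antipodal phases, either value $x_{ij}=\pm\pi$ may be chosen measurably. A Lipschitz function has zero derivative almost everywhere on each level set. Hence, for almost every $t$,
\begin{equation}
\tfrac{d}{dt}|x_{ij}|=\operatorname{sgn}(x_{ij})(\dot\vartheta_j-\dot\vartheta_i).
\label{eq:abs}
\end{equation}
Our results hold for all solutions, so uniqueness is not needed.

\begin{remark}
Solutions exist from every state, by the argument of \cite{BCC}. On an interval where the schedule is constant, let $V=\frac12\sum_{\text{edges}}a_{ij}x_{ij}^2$. Take Euler polygons with step $\sigma\to0$ that converge uniformly to $\vartheta$, with $F^\sigma\rightharpoonup\bar F$ weakly in $L^2$. Each step lowers $V$ by at least $\sigma F^\sigma\cdot g(F^\sigma)-O(\sigma^2)$. In the limit, $\dot V=-\bar F\cdot\dot\vartheta$, because antipodal pairs have zero relative velocity almost everywhere. Hence
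$\limsup\int(F^\sigma-\bar F)\cdot(g(F^\sigma)-g(\bar F))\le0$.
Since $g'\ge1/4$, a subsequence of $F^\sigma$ converges almost everywhere, and $\vartheta$ is a solution.
\end{remark}

\subsection{Convergence without outages}
The following standard estimate is our benchmark.
\begin{lemma}
\label{lem:base}
If $\mathbb G$ is a tree and all links are up, then $\|x(t)\|\le e^{-\lambda_2t/2}\|x(0)\|$.
\end{lemma}
\begin{proof}
By (\ref{eq:abs}), $\frac{d}{dt}\|x\|^2=-2\sum_iF_ig(F_i)\le-\|Bx\|^2$. On a tree, the smallest eigenvalue of $B^TB$ is $\lambda_2$.
\end{proof}

\section{Circular formations under arbitrary outages}
\label{sec:arb}
\subsection{Problem definition}
A law \emph{tolerates outages} on $\mathbb G$ if $x(t)\to0$ for every solution and every schedule with $\int_0^\infty a_{ij}=\infty$ on all edges. It \emph{can be blocked} if there are a periodic schedule, in which all links are up together during part of each period, and a nonempty open set of initial states from which no solution has $x(t)\to0$.

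\subsection{Classification of the graphs}
The obstruction applies to a wider class of laws than (\ref{eq:model}). Consider any law with bounded velocities such that
\begin{itemize}
\item $\dot\vartheta_i=0$ when no link at $i$ is up;
\item $\dot\vartheta_i=\varphi(x_{ij})$ when $\{i,j\}$ is the only link up at $i$.
\end{itemize}
Here $\varphi\in C^1(-\pi,\pi)$, and $u\varphi(u)>0$ for $u\ne0$. For $0<u<\pi$ put
\begin{equation*}
p(u)=\frac{\varphi(u)}{\varphi(u)-\varphi(-u)}\in(0,1),\qquad A(d)=\int_0^dp(u)\,du.
\end{equation*}
When an isolated pair closes a gap $d<\pi$, the phase of the trailing aircraft advances by $A(d)$.

\begin{lemma}
\label{lem:block}
Such a law can be blocked if $\Delta\ge4$, and also if $\Delta=3$ and $A(\pi)\ne\pi/2$.
\end{lemma}
\begin{proof}
The reflection $\vartheta\mapsto-\vartheta$ replaces $p$ by $1-p$, so we may assume $A(\pi)\ge\pi/2$. With $m=\Delta$, the hypothesis gives $(m-1)A(\pi)>\pi$. Hence some $d\in(0,\pi)$ satisfies $d+(m-1)A(d)=2\pi$.

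Take a vertex with $m$ neighbors. Let $y_1,\dots,y_m\in\R$ represent their phases relative to it, with $0<y_1<\pi$. Let only the first of these links be up for a time $T$, and then let all links of $\mathbb G$ be up for a time $T'$. Finally, move the first neighbor to the end of the list and add $2\pi$ to its representative. As $T\to\infty$ and $T'\to0$, the new list tends to
\begin{equation*}
\Phi(y)=\big(y_2-A(y_1),\dots,y_m-A(y_1),\,2\pi\big).
\end{equation*}
The convergence is uniform for $y_1$ in compact subsets of $(0,\pi)$, whatever the other phases are.

The map $\Phi$ fixes the point $y^*_j=d+(j-1)A(d)$. With $p=p(d)$, the nonzero eigenvalues of its Jacobian there satisfy
\begin{equation*}
\lambda^{m-1}+p(\lambda^{m-2}+\dots+1)=0.
\end{equation*}
Multiplying by $\lambda-1$ gives $1=(1-p)\lambda^{-1}+p\lambda^{-m}$. If $|\lambda|\ge1$, this forces $\lambda=1$, which is not a root of the original equation. Therefore $\Phi$ maps a small closed ball $\mathcal U$ around $y^*$, in a suitable norm, into the interior of $\mathcal U$. We take $\mathcal U$ so small that $d/2\le y_1\le(d+\pi)/2$ on it.

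For large $T$ and small $T'>0$, the actual stage also maps $\mathcal U$ into itself. Repeating the stage gives a schedule of period $m(T+T')$. From any state with $y\in\mathcal U$, some error is at least $d/2$ at the start of every stage.
\end{proof}

\begin{theorem}
\label{th:path}
If $\mathbb G$ is a path, then (\ref{eq:model}) tolerates outages. On every other connected graph, (\ref{eq:model}) can be blocked.
\end{theorem}
\begin{proof}
For $\varphi=g$ we have $p(u)=(1+\kappa u)/2$, so $A(\pi)>\pi/2$. Lemma \ref{lem:block} thus covers $\Delta\ge3$. Otherwise $\mathbb G$ is a ring or a path, and we write $x_k=x_{k,k+1}$ and $a_k=a_{k,k+1}$.

On a ring, keep all links up and start near $x_k\equiv2\pi/n\in(0,\pi)$. Since $\dot x_k=g(x_{k+1}-x_k)-g(x_k-x_{k-1})$, the largest error cannot increase and the smallest cannot decrease. This is the familiar twisted state.

On a path, let $\gamma_k=1/(1-\kappa F_k)$, which lies between two positive constants. Set $a_0=a_n=0$. By (\ref{eq:abs}),
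\begin{align}
\tfrac{d}{dt}|x_k|\le{}&\gamma_{k+1}a_{k+1}|x_{k+1}|+\gamma_ka_{k-1}|x_{k-1}|\nonumber\\
&-(\gamma_k+\gamma_{k+1})a_k|x_k|.
\label{eq:sub}
\end{align}
With the same coefficients, consider the system on $\R^n$
\begin{equation*}
\dot v_k=\gamma_k\big(a_k(v_{k+1}-v_k)+a_{k-1}(v_{k-1}-v_k)\big),
\end{equation*}
started with $v_{k+1}-v_k=|x_k(0)|$. Its differences satisfy (\ref{eq:sub}) with equality. The off-diagonal coefficients in (\ref{eq:sub}) are nonnegative, so $|x_k|\le v_{k+1}-v_k$ at all times.

We now apply \cite[Theorem 1]{HT}. It covers systems $\dot v_i=\sum_jw_{ij}(t)(v_j-v_i)$ with bounded measurable weights satisfying $0\le w_{ij}\le Cw_{ji}$. It states that each $v_i$ converges, and that $v_i$ and $v_j$ have the same limit if $\int_0^\infty w_{ij}=\infty$. Hence $x\to0$.
\end{proof}

\section{Circular formations under rare random outages}
\label{sec:rand}
\subsection{Problem definition}
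The schedule in Lemma \ref{lem:block} is chosen by an adversary and keeps most links down. We now let the outages be rare and independent. Time is divided into \emph{slots} $[k\tau,(k+1)\tau)$. Each \emph{unreliable} link is down in each slot with probability $q$, independently over links and slots. The other links are always up. We assume that $e^{-\tau}$ is transcendental. This excludes only countably many $\tau>0$ and, by Lindemann's theorem, no rational one.

The tree $\mathbb T_{D,h}$ has a \emph{relay} joined to three \emph{hubs}, indexed by $b\in\{-1,0,1\}$. Each hub is the root of a complete $D$-ary tree of depth $h\ge1$, called a \emph{branch}, where $D\ge2$. A branch has $M=1+D+\dots+D^h$ vertices, so $n=3M+1$ and $\Delta=D+1$. We consider two settings:
\begin{itemize}
\item[(I)] $h$ is arbitrary, and only the three links of the relay are unreliable;
\item[(II)] $h=1$, and all links are unreliable.
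\end{itemize}
We call the angles $\alpha_b=2\pi b/3$ the \emph{anchors}. A state is \emph{split} if every phase in branch $b$ is at distance less than $D^{-2}$ from $\alpha_b$. The phase of the relay is arbitrary. The split states form an open set.

The idea is as follows. The relay rests near one hub and pulls the other two branches towards it. Without outages, this completes the formation. A rare burst of outages, however, moves the relay to another hub. We show that the cheapest such bursts are unaffected by small displacements of the branches. The relay therefore spends about a third of its time at each hub, even when the branches are slightly displaced. Its mean pull then drives them back to equal spacing. Ranking rare transitions by their cost is the classical approach of \cite{FW}.

\subsection{An ideal relay}
A \emph{letter} is the set $S\subseteq\{-1,0,1\}$ of the relay's links that are up in a slot. Its \emph{cost} is $3-|S|$, and it is \emph{clean} if its cost is zero. A \emph{word} is a finite sequence of letters, and their costs add. The \emph{ideal relay} obeys
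\begin{equation*}
\dot y=\sum_{b\in S}[\alpha_b-y].
\end{equation*}
\emph{Well} $b$ is the arc $|y-\alpha_b|<\pi/3$. Its endpoints are the antipodes of the other two anchors.

\begin{lemma}
\label{lem:ideal}
There are an integer $K\ge2$ and a number $\delta>0$, depending only on $\tau$, with the following properties.

(a) Start the ideal relay at $\alpha_b$ and apply a word $w$ of cost at most $K$. The relay stays at distance at least $\delta$ from the antipode of every anchor whose link is up. It ends in a well, denoted $\Pi_w(b)$, at distance at least $\delta$ from the endpoints.

(b) For any $b\ne b'$, some word $w$ of cost $K$ has $\Pi_w(b)=\Pi_w(b')$.
\end{lemma}
\begin{proof}
By symmetry, start at $\alpha_0=0$. In well $0$ the motion obeys the linear equation
\begin{equation}
\dot y=\sum_{b\in S}(\alpha_b-y).
\label{eq:lin}
\end{equation}
Let $y(w)$ be the result of applying $w$ in (\ref{eq:lin}), on the real line, from $0$. With $s=e^{-\tau}$, a letter acts by
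$\phi_S(y)=\bar\alpha_S+s^{|S|}(y-\bar\alpha_S)$.
Here $\bar\alpha_S$ is the mean of the anchors in $S$, and $\bar\alpha_\emptyset=0$. Each $\bar\alpha_S$ is an integer multiple of $\pi/3$, and $|\bar\alpha_S|>\pi/3$ only for $S=\{1\}$ and $S=\{-1\}$.

Let $K$ be the least cost of a word with $|y(w)|>\pi/3$. Repeating the letter $\{1\}$ shows that $K$ is finite. Any such word contains $\{1\}$ or $\{-1\}$, so $K\ge2$.

Let $\mathcal Y_k$ be the set of values $y(w)$ over words of cost at most $k$. Then $\mathcal Y_0=\{0\}$. Splitting a word at its last letter that is not clean gives
\begin{equation*}
\mathcal Y_k=\{0\}\cup\bigcup_{j\ge0}s^{3j}\bigcup_{1\le3-|S|\le k}\phi_S(\mathcal Y_{k-3+|S|}).
\end{equation*}
By induction, each $\mathcal Y_k$ is compact. Moreover, $3y(w)/\pi$ is the value at $s$ of an integer polynomial that vanishes at $1$. As $s$ is transcendental, this value is not $\pm1$. So the distance $\delta$ from $\mathcal Y_K$ to $\{\pm\pi/3\}$ is positive.

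(a) The motion (\ref{eq:lin}) is monotone in each slot. As long as the prefixes of $w$ give values in well $0$, the ideal relay therefore follows (\ref{eq:lin}), with $|y|\le\pi/3-\delta$. Suppose that a first prefix gives a value outside the well, say above $\pi/3$. Its last letter must be $\{1\}$. During that slot $y$ stays in $[-\pi/3+\delta,2\pi/3]$, away from the antipode of $\alpha_1$, so (\ref{eq:lin}) still applies. It ends in $[\pi/3+\delta,2\pi/3]$. This prefix has cost $K$, so the remaining letters are clean, and they move $y$ towards $\alpha_1$.

(b) Take a word $w$ of cost $K$ that first leaves well $0$ in its last slot. After a reflection, $y(w)>\pi/3$. Solutions of (\ref{eq:lin}) from $0$ never exceed $\alpha_1$, so adding link $1$ to a letter cannot decrease $y(w)$. By the minimality of $K$, link $1$ is thus up in every letter of $w$. The proof of (a) shows that a relay can leave well $1$ only in a slot in which link $1$ is down. Hence $\Pi_w(0)=\Pi_w(1)=1$. Rotating the indices gives the other pairs.
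\end{proof}

Clean letters at either end of a word do not change $\Pi_w$. Fix three words as in (b) that are rotations of one another, and let $L_0$ be their length. We set
\begin{equation*}
\epsilon=\min\Big(\frac{\delta}{10},\frac1{100}\Big),\quad
\zeta=\frac{\epsilon}{100},\quad
\beta=\frac{\zeta}{10},\quad
\eta=\frac{\zeta}{10+2/\tau}.
\end{equation*}
We also fix an integer $L\ge L_0$ with $L\tau\ge1+\frac12\ln(2/\zeta)$. All these constants depend only on $\tau$. From now on $D\ge D_0$, where $D_0$ is sufficiently large in terms of $\tau$. In particular, $\kappa\le\eta$.

An \emph{epoch} is a run of $H$ consecutive slots. A slot is \emph{quiet} if it and the $L$ slots before it are clean and belong to the epoch. Successive quiet slots are separated by a possibly empty word. A quiet slot is \emph{certified for} $b$ if all the separating words before it in the epoch have cost at most $K$, and the composition of their maps $\Pi_w$ is the constant map $b$. Certification depends only on the outages within the epoch. The use of coalescing random maps to forget an unknown initial state is borrowed from \cite{PW}.

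\begin{lemma}
\label{lem:epoch}
There are $C_1,q_0>0$, depending only on $\tau$, such that the following holds for $0<q\le q_0$ and $H=\lceil C_1q^{-K}\rceil$. For each $b$, the expected fraction of an epoch that is certified for $b$ is at least $1/3-\zeta$.
\end{lemma}
\begin{proof}
The three expectations are equal by symmetry. It suffices to bound the expected uncertified fraction by $3\zeta$. There are three ways for a slot to be uncertified.

First, it may not be quiet. This contributes at most $L/H+3(L+1)q$.

Second, a separating word may cost more than $K$. Successive failures within a separating word are at most $L+1$ slots apart. So the epoch contains such a word with probability at most $3H(3L+6)^Kq^{K+1}$.

Third, the composition may not yet be constant. For this estimate, let $\Pi_w$ be the identity when $w$ costs more than $K$. The size of the image of the composition never increases. Cut the sequence of slots into segments of length $L_1=L_0+2L+2$. Given the past, consider the image that would result if the next segment began with $L+1$ clean slots. If it has two distinct elements, choose the fixed word that merges them. The segment consists of $L+1$ clean slots, that word, and $L+1$ more clean slots with conditional probability at least $q^K(1-q)^{3L_1}\ge q^K/2$. In that case the image shrinks. At most two such successes are needed, which takes at most $4q^{-K}$ segments in expectation. This contributes at most $4L_1/C_1$.

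Take $C_1=4L_1/\zeta$. Then take $q_0\le1/20$ so small that $(1-q_0)^{3L_1}\ge1/2$ and the first two contributions are at most $\zeta$ each.
\end{proof}

\subsection{Motion of the branches}
Consider a solution from a split state, and one branch. Lift its phases continuously to $\R$, starting near the anchor. Let $\mu$ be their mean and $\chi$ the phase of the hub. Write the hub's sum $F$ as $f+P$, where $f$ is the term from the relay and $P$ is the sum of the terms from the children. Thus $|f|\le\pi$. We call the branch \emph{rigid} on $[0,T]$ if
\begin{itemize}
\item[(R1)] at each time, its phases differ by at most $\eta$;
\item[(R2)] $\int_t^{t+1}(|P|-\pi)_+\le\zeta$ whenever $[t,t+1]\subseteq[0,T]$.
\end{itemize}
Under (R1), every vertex of the branch has $|F_i|\le\pi+\Delta\eta$, so (\ref{eq:g}) applies to it. It also applies to the relay, where $|F|\le3\pi$.

Since $g$ is nonlinear, the internal terms of a branch do not cancel in $\dot\mu$. The next lemma bounds their effect.

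\begin{lemma}
\label{lem:mean}
If (R1) holds on $[t,t+\ell]$, then
\begin{equation}
\Big|\mu(t+\ell)-\mu(t)-\frac1M\int_t^{t+\ell}f\Big|\le2\eta^2+\frac{60\eta\ell}{M}.
\label{eq:mean}
\end{equation}
In particular, $|\mu(t+\ell)-\mu(t)|\le2\eta^2+4\ell/M$.
\end{lemma}
\begin{proof}
Let $E=\sum a_{ij}x_{ij}^2$ over the edges of the branch, and let $Q=\sum_i(g(F_i)-F_i)$ over its vertices. Then $M\dot\mu=f+Q$. The Cauchy--Schwarz inequality gives $\sum_iF_i^2\le2\pi^2+4\Delta E$. By (\ref{eq:g}), $\kappa\le\eta$ and $\kappa\Delta<1/\pi$,
\begin{equation*}
0\le Q\le40\eta+3E.
\end{equation*}
The function $W=\frac12\sum_i(\vartheta_i-\mu)^2$ lies in $[0,M\eta^2/2]$, and
\begin{equation*}
\dot W=\sum_i(\vartheta_i-\mu)g(F_i)\le-E+\pi\eta+\eta Q\le-\tfrac34E+4\eta.
\end{equation*}
Hence $3\int E\le2M\eta^2+16\eta\ell$, and so $\int Q\le2M\eta^2+60\eta\ell$.
\end{proof}

\begin{lemma}
\label{lem:rigid}
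In setting (I), all branches are rigid at all times, for every schedule of the relay's links and every solution from a split state. In setting (II) with $q\le1/20$, the same holds on $[0,T]$ outside an event of probability at most $C_2(1+T)e^{-c_2n}$. Here $C_2,c_2>0$ depend only on $\tau$.
\end{lemma}
\begin{proof}
\emph{Setting (I).} Regard $f(t)$ as a given input. Extend $g$ beyond $[-\pi\Delta,\pi\Delta]$ as an increasing Lipschitz function. While its phases differ by less than $\pi$, the branch obeys (\ref{eq:model}) with ordinary differences on its edges. This system is cooperative and invariant under common translations. So the solution stays within $D^{-2}$ of the one that has the same input and starts with all phases at the anchor.

In the latter solution, the vertices of each level share a phase. Let $d_j$ be the phase of level $j-1$ minus that of level $j$, and set $d_0=f$ and $d_{h+1}=0$. Then
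\begin{equation*}
\dot d_j=g(d_{j-1}-Dd_j)-g(d_j-Dd_{j+1}),\quad1\le j\le h.
\end{equation*}
The box $|d_j|\le\pi D^{-j}$ is invariant. Indeed, on the face $d_j=\pi D^{-j}$ the first argument of $g$ is nonpositive and the second is nonnegative, and the opposite face is analogous. The actual phases therefore differ by at most $\pi/(D-1)+2D^{-2}$, so the comparison holds for all time. It also gives $|P|\le\pi+2/D$. For large $D_0$, these bounds imply (R1) and (R2).

\emph{Setting (II).} Consider the event that
\begin{itemize}
\item in every slot meeting $[0,T]$, each hub has at least $9D/10$ of its leaf links up;
\item each leaf link is up for a total time of at least $3$ in every subinterval of $[0,T]$ of length $\eta^2M$.
\end{itemize}
Such a subinterval contains $\lfloor\eta^2M/\tau\rfloor-1$ consecutive slots, and for large $D_0$ it suffices that the link be up in half of them. Hoeffding's inequality and a union bound show that the event fails with probability at most $C_2(1+T)e^{-c_2n}$. Assume that it holds.

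Suppose that $t^*\le T$ is the first time at which a phase is at distance $\eta/2$ from $\mu$. Until then (R1) holds, and the leaves have speed at most $2\eta$. Let $D'$ be the number of leaves whose links are up, and $\nu$ their mean phase. The deviations from $\mu$ sum to zero, so
\begin{equation*}
|\nu-\mu|\le\frac{M-D'}{D'}\cdot\frac\eta2\le\frac{\eta}{16}.
\end{equation*}
If $|\chi-\mu|\ge\eta/8$, then $P=D'(\nu-\chi)$ points towards $\mu$ and $|P|\ge D\eta/20$. For large $D_0$, this outweighs $f$ and the motion of the leaves, and $|\chi-\mu|$ decreases. Hence $|\chi-\mu|\le\eta/8$ on $[0,t^*]$.

Let $J=[\max(0,t^*-\eta^2M),t^*]$. By Lemma \ref{lem:mean}, $|\mu-\mu(t^*)|\le6\eta^2\le\eta/8$ on $J$. So during $J$ the hub stays in $Z=\mu(t^*)+[-\eta/4,\eta/4]$. The distance from a leaf to $Z$ is then nonincreasing, and it decays at rate at least $2/3$ while the leaf's link is up. If $J$ starts at $0$, this distance is initially zero. Otherwise it starts at most at $\eta$ and ends at most at $\eta e^{-2}<\eta/4$. In both cases, every phase is closer than $\eta/2$ to $\mu$ at time $t^*$. This contradiction proves (R1).

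Within a slot, $\dot P=D'(\dot\nu-g(P+f))$ and $|\dot\nu|\le2\eta$. By (\ref{eq:g}), the excess $R=(|P|-\pi-3\eta)_+$ satisfies $\dot R\le-\frac23D'R$. At the start of the slot $R\le D'\eta$, so its integral over the slot is at most $3\eta/2$. A unit interval meets at most $2+1/\tau$ slots. The integral in (R2) is therefore at most $\eta(6+2/\tau)\le\zeta$.
\end{proof}

\subsection{The actual relay}
We now attach the index $b$ to the quantities of branch $b$, and we write $y$ for the phase of the relay in (\ref{eq:model}).

\begin{lemma}
\label{lem:relay}
Let $\xi_{-1},\xi_0,\xi_1$ be constants with zero sum and $|\xi_b|\le\epsilon$. Suppose that, throughout an epoch, the branches are rigid and $|\chi_b-\alpha_b-\xi_b|\le\zeta$ for all $b$. Then, whatever its initial phase, the relay is within $2\zeta$ of $\alpha_b$ throughout every slot certified for $b$.
\end{lemma}
\begin{proof}
Write $x_b=[\chi_b-y]$, and note that $|\chi_b-\alpha_b|\le2\epsilon$.

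We first show that, throughout a quiet slot, the relay is within $2\zeta$ of some anchor. Consider a run of clean slots, and suppose that $x_b\in[0.9\pi,\pi]$. The other two errors are within $4\epsilon$ of $x_b-2\pi/3$ and $x_b-4\pi/3$. So the relay has $F\ge0.7\pi-8\epsilon\ge2.1$, and $\dot y\ge1.4$ by (\ref{eq:g}). The hub satisfies
\begin{equation*}
\dot\chi_b=g(P_b-x_b)\le0.2\pi+2(|P_b|-\pi)_+.
\end{equation*}
The same bounds hold with reversed signs when $x_b\le-0.9\pi$. By (\ref{eq:abs}),
\begin{equation*}
\tfrac{d}{dt}|x_b|\le-\tfrac12+2(|P_b|-\pi)_+\quad\text{when }|x_b|\ge0.9\pi.
\end{equation*}
Since $1/2-2\zeta>0.1\pi$, property (R2) prevents $|x_b|$ from exceeding $0.9\pi$ throughout a unit interval. Applying (R2) again from the last time at which $|x_b|\le0.9\pi$, we get $|x_b|\le0.9\pi+2\zeta$ for all $b$, at all times after the first time unit of the run.

From then on the relay is more than $2\epsilon$ away from the antipodes of the anchors. It therefore stays in one well, say well $0$, and $F=\sum_b\chi_b-3y$. As $|\sum_b\chi_b|\le3\zeta$, the quantity $(|y|-\zeta)_+$ decays at rate at least $2$. By the choice of $L$, we have $|y|\le2\zeta$ after $L$ clean slots and for the rest of the run.

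Next, let two successive quiet slots be separated by a word $w$ of cost at most $K$, and let the relay be near $\alpha_b$ in the first. At the end of that slot, start an ideal relay $\bar y$ at $\alpha_b$, and put $u=y-\bar y$. Suppose that $|u|\le4\epsilon$. Since $6\epsilon<\delta$, Lemma \ref{lem:ideal}(a) gives
\begin{equation*}
x_{b'}=[\alpha_{b'}-\bar y]+(\chi_{b'}-\alpha_{b'})-u
\end{equation*}
for each $b'$ in the current letter $S$. Also, $|g(F)-F|\le2\kappa\pi^2|S|^2\le\epsilon|S|$. Therefore
\begin{equation*}
\big|\dot u+|S|u\big|\le3\epsilon|S|.
\end{equation*}
Initially $|u|\le2\zeta$, so $|u|\le3\epsilon$ throughout $w$, however long $w$ is. The anchor in the second quiet slot is thus $\Pi_w(b)$. Composing these maps from the first quiet slot of the epoch proves the lemma.
\end{proof}

\subsection{The lower bound}
\begin{theorem}
\label{th:main}
Let $\tau>0$ with $e^{-\tau}$ transcendental. There are an integer $K\ge2$ and positive constants $q_0,D_0,c,C$, all depending only on $\tau$, with the following property. Consider (\ref{eq:model}) on $\mathbb T_{D,h}$ in setting (I) or (II), with $D\ge D_0$, $0<q\le q_0$ and $\kappa\pi\Delta<1$. With probability at least $1-C\exp(-cq^Kn)$, every solution from a split state satisfies
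\begin{equation*}
\|x(t)\|_\infty\ge2\qquad\text{for all }0\le t\le\exp(cq^Kn).
\end{equation*}
\end{theorem}
\begin{proof}
Take $K$ from Lemma \ref{lem:ideal}, and $q_0$ and $H$ from Lemma \ref{lem:epoch}. Divide time into \emph{blocks} of $N=\lfloor\beta M/(H\tau)\rfloor$ epochs each. If $N=0$, then $q^Kn$ is bounded in terms of $\tau$, and the claim is trivial for large $C$. Otherwise $N\ge c_3q^Kn$ with $c_3=c_3(\tau)>0$, and a block lasts $\ell=\beta'M$, where $\beta/2\le\beta'\le\beta$.

Call a block \emph{balanced} if, for each $b$, a fraction at least $1/3-2\zeta$ of it is certified for $b$. The epochs are independent. By Lemma \ref{lem:epoch} and Hoeffding's inequality, a block fails to be balanced with probability at most $3e^{-2\zeta^2N}$.

Let $T_0=\exp(cq^Kn)$. At most $1+T_0/\tau$ blocks meet $[0,T_0]$, and they end by $T=T_0+\beta M$. By Lemma \ref{lem:rigid}, all of them are balanced and the branches are rigid on $[0,T]$, except with probability at most
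\begin{equation*}
3(1+T_0/\tau)e^{-2\zeta^2c_3q^Kn}+C_2(1+T)e^{-c_2n}.
\end{equation*}
This is at most $C\exp(-cq^Kn)$ for small $c$ and large $C$. The rest of the proof is deterministic.

We claim that, at the start of each of these blocks, the three numbers $\mu_b-\alpha_b$ differ by at most $\epsilon$. This holds at time $0$. Assume it at the start of a block. Subtracting a constant from all phases, we may assume that $\xi_b=\mu_b-\alpha_b$, evaluated at that moment, have zero sum. Then $|\xi_b|\le\epsilon$. By (R1) and Lemma \ref{lem:mean}, throughout the block,
\begin{equation}
|\chi_b-\alpha_b-\xi_b|\le\eta+2\eta^2+4\beta\le\zeta.
\label{eq:hubs}
\end{equation}
So Lemma \ref{lem:relay} applies to each epoch of the block. In a slot certified for $b'$, the pull $f_b=[y-\chi_b]$ on branch $b$ satisfies
\begin{equation*}
\big|f_b+\xi_b-[\alpha_{b'}-\alpha_b]\big|\le3\zeta.
\end{equation*}
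For each $b'$, select times certified for $b'$ of total length exactly $(1/3-2\zeta)\ell$. The terms $[\alpha_{b'}-\alpha_b]$ take the values $0$ and $\pm2\pi/3$, so they cancel over the selected times. The remaining times have total length $6\zeta\ell$. Hence
\begin{equation*}
\Big|\frac1\ell\int_{\text{block}}f_b+\xi_b\Big|\le3\zeta+6\zeta(\pi+\epsilon)\le\frac\epsilon4.
\end{equation*}
By (\ref{eq:mean}), at the end of the block,
\begin{equation*}
|\mu_b-\alpha_b-(1-\beta')\xi_b|\le\frac{\beta'\epsilon}4+2\eta^2+60\eta\beta'\le\frac{\beta'\epsilon}2,
\end{equation*}
where we used $\eta\le\beta=\epsilon/1000$ and $\beta'\ge\beta/2$. The three numbers $\mu_b-\alpha_b$ now differ by at most $(1-\beta')\epsilon+\beta'\epsilon=\epsilon$. This proves the claim.

Consequently, (\ref{eq:hubs}) holds in every block, up to a common rotation. Every point of the circle is at distance at least $2\pi/3$ from some anchor. So at each time $t\le T_0$, some link of the relay has an error of at least $2\pi/3-2\epsilon>2$.
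\end{proof}

\begin{remark}
Without outages, the same trees converge in time $O(n\log n)$. Indeed, at most $n2^{-j}$ vertices lie beyond an edge at depth $j\ge1$ from the relay. For $v\in\R^n$, apply the Cauchy--Schwarz inequality with weights $2^{j/2}$ along each path from the relay. This gives $\sum_i(v_i-v_{\rm relay})^2\le3n\|B^Tv\|^2$, so $\lambda_2\ge1/(3n)$. By Lemma \ref{lem:base}, $\|x\|\le1/n$ after time $6n\ln(\pi n^{3/2})$, from any state.
\end{remark}

\begin{remark}
In setting (I), for fixed $q$ and $\tau$, the exponent in Theorem \ref{th:main} is optimal up to a factor $O(\log n)$. A clean run of the length just computed occurs within expected time $e^{O(n\log n)}$. After it, the phases lie in an arc of length $n^{-1/2}$, and no schedule can enlarge this arc.
\end{remark}

\begin{remark}
The delay is due to the reduction of the errors modulo $2\pi$. For linear consensus on $\R$ in setting (I), the variance never increases, and it shrinks by a factor $e^{-2\lambda_2\tau}$ in every clean slot. The same outages then cost only a constant factor. Note also that $q$ may tend to zero in Theorem \ref{th:main}. With $q=n^{-1/(2K)}$, the delay is still $e^{c\sqrt n}$. If $\tau>\ln2$, the single letter $\{1\}$ moves the ideal relay out of well $0$, so $K=2$.
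\end{remark}

\section{Conclusions}
This paper has shown that the convergence of the algorithm of \cite{source}, in its phase model, extends to arbitrary persistent schedules exactly on paths. The graph flown in \cite{source} is one of these. On suitable large trees, arbitrarily rare independent outages turn a nearly linear convergence time into an exponential one. An acyclic graph therefore does not by itself protect against long-lived false formations.

The lower bound is asymptotic, and its constants are large. It does not cover laws that keep stale measurements or auxiliary variables \cite{SS}, nor the transients of the path-following loop. It remains open whether exponential delays occur when the degree is bounded and, at the same time, every link is unreliable.

\begin{thebibliography}{99}
\bibitem{source} H.~Garcia de Marina, Z.~Sun, M.~Bronz, and G.~Hattenberger, ``Circular formation control of fixed-wing UAVs with constant speeds,'' in \emph{Proc. IEEE/RSJ IROS}, 2017. arXiv:1703.07736.

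\bibitem{elliptic} D.~Vela Calcerrada, J.~Bautista Villar, J.~Hinojosa Hidalgo, and H.~Garc\'ia de Marina, ``Distributed guidance for the coordination of fixed-wing drones on elliptic paths,'' arXiv:2612.40599.

\bibitem{HT} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Automatic Control}, vol.~58, no.~1, pp.~214--218, 2013.

\bibitem{HM} Y.~Hatano and M.~Mesbahi, ``Agreement over random networks,'' \emph{IEEE Trans. Automatic Control}, vol.~50, no.~11, pp.~1867--1872, 2005.

\bibitem{SS} A.~Sarlette and R.~Sepulchre, ``Synchronization on the circle,'' arXiv:0901.2408, 2009.

\bibitem{markdahl} J.~Markdahl, ``Synchronization on Riemannian manifolds: Multiply connected implies multistable,'' arXiv:1906.07452, 2019.

\bibitem{GHV} P.~Groisman, R.~Huang, and H.~Vivas, ``The Kuramoto model on dynamic random graphs,'' arXiv:2206.02642, 2022.

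\bibitem{compass} N.~Gantert, M.~Heydenreich, and T.~Hirscher, ``Strictly weak consensus in the uniform compass model on $\mathbb Z$,'' arXiv:1904.12705, 2019.

\bibitem{blinking} M.~Hasler, V.~Belykh, and I.~Belykh, ``Dynamics of stochastically blinking systems. Part II: Asymptotic properties,'' \emph{SIAM J. Applied Dynamical Systems}, vol.~12, no.~2, 2013.

\bibitem{BCC} A.~Bressan, A.~Cellina, and G.~Colombo, ``Upper semicontinuous differential inclusions without convexity,'' \emph{Proc. Amer. Math. Soc.}, vol.~106, pp.~771--775, 1989.

\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd~ed. Springer, 2012.

\bibitem{PW} J.~G. Propp and D.~B. Wilson, ``Exact sampling with coupled Markov chains and applications to statistical mechanics,'' \emph{Random Structures \& Algorithms}, vol.~9, pp.~223--252, 1996.
\end{thebibliography}

\end{document}
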